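\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sys}{\mathcal{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}_d}
\newcommand{\Ki}{\mathcal{K}_\infty}
\newcommand{\ea}{\overline{\epsilon}}
\newcommand{\eb}{\underline{\epsilon}}

\begin{document}

\title[Composing Control Barrier Functions: A Short Proof]{A Short Proof of the
Compositional Construction of Control Barrier Functions under a Cyclic
Small-Gain Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short, self-contained proof of the compositionality
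theorem of Jagtap, Swikir, and Zamani. For finitely many discrete-time
subsystems with max-type $\Ki$ gains, that theorem combines local control
barrier functions into a global one, assuming a cyclic small-gain condition and
an inequality between rescaled levels. Its original proof takes the rescaling
functions from a topological existence theorem. Here, we write their inverses as
finite sums of path gains and verify the required strict inequalities by
appending one index to a path. No topological argument, limit, or enlargement of
the gains is used. Then, we show that if any admissible rescaling satisfies the
level inequality, so does one given by our formula. Finally, we work out a
nonlinear example.
\end{abstract}

\maketitle

\section{Introduction}
A control barrier function certifies that a system can be kept away from an
unsafe set. Since the search for one is expensive in high dimensions, it is
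natural to assemble it from certificates for subsystems. Jagtap, Swikir, and
Zamani did this in their main compositionality result
\cite[Theorem 5.5]{JSZ20}, where the global certificate is a maximum of rescaled
local ones. The rescaling has to bring every gain of the network strictly below
the identity. Its existence is the difficult part of the argument, and it is
quoted from \cite[Theorem 5.2]{DRW10}, whose proof constructs a path in the
positive orthant with the help of the Knaster--Kuratowski--Mazurkiewicz theorem.

More elementary constructions are available in stability theory. Karafyllis and
Jiang \cite{KJ11} take maxima of gains composed along paths, which yields the
non-strict form of the required inequalities. To obtain the strict form in this
way, one first replaces the gains by larger ones that still satisfy the
small-gain condition; see \cite{LHJ11} and \cite[Section 3.2]{JL26}. This is the
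simplest earlier route known to us, and a complete proof along it must also
construct the larger gains. The work closest to ours is that of R\"uffer
\cite{Ruf16}, who sums path maxima to obtain a strictly decreasing Lyapunov
function. As he points out, that function is in general not a maximum of
functions of single coordinates, which is the form needed in \cite{JSZ20}. For
linear gains, Sergeev, Schneider, and Butkovi\v{c} \cite{SSB09} obtain strict
scalings from positive combinations of path maxima.

Building on these ideas, we observe that summation gives strict scalings for
arbitrary $\Ki$ gains satisfying the cyclic condition, provided that it is used
to define the \emph{inverses} of the scaling functions. Each summand satisfies
the non-strict inequality, and the diagonal summand satisfies the strict one by
the small-gain condition itself. This leads to a proof of
\cite[Theorem 5.5]{JSZ20}, under the original hypotheses and including the
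existence of the scalings, that quotes no other result. The whole argument is
the proof of Theorem~\ref{main}. The automata-based synthesis to which the
theorem is applied in \cite{JSZ20} is not revisited.

Finally, we use the formula to decide exactly when the level inequality assumed
in the theorem can be met, and we illustrate it on two subsystems whose coupling
gains cannot be enlarged by any constant factor.

\section{Notation and Preliminaries}
\subsection{Notation}
We write $[1;N]=\{1,\dots,N\}$, and $[v_1;\dots;v_N]$ for stacked vectors. All
norms are infinity norms, and the empty vector has norm zero. The class $\Ki$
consists of the continuous, strictly increasing, unbounded maps
$\R_{\ge0}\to\R_{\ge0}$ vanishing at zero. It contains the identity $\I$ and is
closed under composition, inversion, finite maxima, and finite sums with
positive weights. For $\alpha,\beta\in\Ki$, the relation $\alpha<\beta$ means
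$\alpha(s)<\beta(s)$ for every $s>0$, and similarly for $\le$. Subsystem indices
range over $[1;N]$.

\subsection{Interconnected Control Systems}
Our setting, here and in the later definitions of barrier functions, is that of
\cite{JSZ20}.

\begin{definition}
A control subsystem $\sys_i=(X_i,U_i,W_i,f_i,Y_i,h_i)$ has states $x_i\in X_i$,
external inputs $u_i\in U_i$, internal inputs $w_i\in W_i$, a transition map
$f_i:X_i\times U_i\times W_i\to X_i$, and an output map $h_i:X_i\to Y_i$.
Suppose that $w_i$ has blocks $w_{ij}$, $j\ne i$, with
$W_i=\prod_{j\ne i}W_{ij}$, and that $h_i=[h_{i1};\dots;h_{iN}]$, with
$h_{ii}(x_i)=x_i$ and $h_{ji}(X_j)\subseteq W_{ij}$ for $j\neq i$. The
interconnection of $\sys_1,\dots,\sys_N$ is $\sys=(X,U,f)$, where
$X=\prod_iX_i$, $U=\prod_iU_i$, and
\[
f(x,u)=[f_1(x_1,u_1,w_1);\dots;f_N(x_N,u_N,w_N)],\qquad w_{ij}=h_{ji}(x_j).
\]
\end{definition}

\section{Control Barrier Function}
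We next recall the certificate that is to be constructed.

\begin{definition}\label{cbf}
We call $\B:X\to\R_{\ge0}$ a control barrier function for $\sys$, with rate
$\kappa\in\Ki$, $\kappa\le\I$, if every $x\in X$ admits $u\in U$ with
\begin{equation}\label{decay}
\B(f(x,u))\le\kappa(\B(x)).
\end{equation}
It separates $X_a\subseteq X$ from $X_b\subseteq X$ at levels
$0\le\epsilon_1\le\epsilon_2$ if
\begin{equation}\label{sep}
\B\le\epsilon_1\ \text{ on }X_a,\qquad \B>\epsilon_2\ \text{ on }X_b.
\end{equation}
\end{definition}

Under the inputs in \eqref{decay}, the value of $\B$ never increases, so by
\eqref{sep} a run starting in $X_a$ never enters $X_b$. This is
\cite[Proposition 3.2]{JSZ20}. It is stated there for positive levels. We also
allow zero, since the levels in the proof of \cite[Theorem 5.5]{JSZ20}, which
are the ones used below, may vanish.

\section{Compositional Construction of Control Barrier Functions}
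In this section, we prove the main result. Let $X_a=\prod_iX_{ai}$ and
$X_b=\prod_iX_{bi}$, where $X_{ai},X_{bi}\subseteq X_i$. The subsystems are
assumed to carry the following certificates.

\begin{definition}\label{local}
We call $\B_i:X_i\to\R_{\ge0}$ a local control barrier function for $\sys_i$ if
there are $\alpha_i,\kappa_i,\gamma_{wi}\in\Ki$, with $\kappa_i\le\I$, and
$\ea_i,\eb_i\ge0$ such that
\begin{gather}
\B_i(x_i)\ge\alpha_i(\|h_i(x_i)\|)\quad\text{for all }x_i\in X_i,\label{l1}\\
\B_i\le\ea_i\ \text{ on }X_{ai},\qquad \B_i>\eb_i\ \text{ on }X_{bi},\label{l2}
\end{gather}
and every $x_i\in X_i$ admits $u_i\in U_i$ with
\begin{equation}\label{l3}
\B_i(f_i(x_i,u_i,w_i))\le\max\{\kappa_i(\B_i(x_i)),\gamma_{wi}(\|w_i\|)\}
\quad\text{for all }w_i\in W_i.
\end{equation}
\end{definition}

The gains of the network are $\gamma_{ii}:=\kappa_i$ and
$\gamma_{ij}:=\gamma_{wi}\circ\alpha_j^{-1}$ for $j\ne i$.

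\begin{assumption}\label{sg}
For all $r\in[1;N]$ and $i_1,\dots,i_r\in[1;N]$,
\begin{equation}\label{cyc}
\gamma_{i_1i_2}\circ\gamma_{i_2i_3}\circ\dots\circ\gamma_{i_ri_1}<\I.
\end{equation}
\end{assumption}

By a \emph{scaling} we mean functions $\varphi_1,\dots,\varphi_N\in\Ki$ with
$\varphi_i^{-1}\circ\gamma_{ij}\circ\varphi_j<\I$ for all $i,j$. In terms of the
inverses $\psi_i:=\varphi_i^{-1}$, this requirement reads
\begin{equation}\label{scal}
\psi_i\circ\gamma_{ij}<\psi_j\qquad\text{for all }i,j.
\end{equation}

A \emph{path} from $k$ to $j$ is a sequence $p=(i_0,\dots,i_m)$ of distinct
indices with $i_0=k$ and $i_m=j$. Its gain is
$\gamma_p:=\gamma_{i_0i_1}\circ\dots\circ\gamma_{i_{m-1}i_m}$, or $\I$ if $m=0$.
The paths from $k$ to $j$ form a finite nonempty set, so
\[
g_{kj}:=\max\{\gamma_p\mid p\text{ is a path from }k\text{ to }j\}
\]
belongs to $\Ki$, the maximum being pointwise. In particular, $g_{jj}=\I$.

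Part (i) of the following theorem supplies what \cite{JSZ20} imports from
\cite{DRW10}, and part (ii) is \cite[Theorem 5.5]{JSZ20}.

\begin{theorem}\label{main}
Let $\sys$ be the interconnection of $N\ge1$ subsystems with local control
barrier functions $\B_i$, and suppose that Assumption~\ref{sg} holds.
\begin{enumerate}
\item[(i)] Scalings exist. For any weights $c_1,\dots,c_N>0$, one is given by
$\varphi_j=\psi_j^{-1}$, where
\begin{equation}\label{formula}
\psi_j=\sum_{k=1}^Nc_k\,g_{kj}.
\end{equation}
\item[(ii)] For every scaling, of this form or not, that satisfies the level
inequality
\begin{equation}\label{level}
\epsilon_1:=\max_i\varphi_i^{-1}(\ea_i)\ \le\
\epsilon_2:=\max_i\varphi_i^{-1}(\eb_i),
\end{equation}
the function $\B(x):=\max_i\varphi_i^{-1}(\B_i(x_i))$ is a control barrier
function for $\sys$, with a rate $\kappa<\I$, that separates $X_a$ from $X_b$ at
levels $\epsilon_1,\epsilon_2$.
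\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $i,j,k$ and a path $p$ from $k$ to $i$. If $j$ is not on $p$, appending
it gives a path from $k$ to $j$, so $\gamma_p\circ\gamma_{ij}\le g_{kj}$. If $j$
is on $p$, cut $p$ there into a path $q$ from $k$ to $j$ and a path $q'$ from
$j$ to $i$. Then $\gamma_{q'}\circ\gamma_{ij}<\I$ by \eqref{cyc}, so
\[
\gamma_p\circ\gamma_{ij}=\gamma_q\circ(\gamma_{q'}\circ\gamma_{ij})
<\gamma_q\le g_{kj}.
\]
For $k=j$ only the second case occurs. Maximizing over the finitely many $p$, we
get
\[
g_{ki}\circ\gamma_{ij}\le g_{kj},\qquad\text{with strict inequality for }k=j.
\]
Multiplying by $c_k$ and summing over $k$ gives \eqref{scal}.

(ii) Put $\kappa:=\max_{i,j}\varphi_i^{-1}\circ\gamma_{ij}\circ\varphi_j$, so
that $\kappa\in\Ki$ and $\kappa<\I$. Given $x\in X$, choose each $u_i$ as in
\eqref{l3}. By \eqref{l1}, we have
$\|w_{ij}\|\le\|h_j(x_j)\|\le\alpha_j^{-1}(\B_j(x_j))$ for $j\ne i$. Hence
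\eqref{l3} and $\B_j(x_j)\le\varphi_j(\B(x))$ yield
\[
\B_i(f_i(x_i,u_i,w_i))\le\max_j\gamma_{ij}(\B_j(x_j))
\le\varphi_i(\kappa(\B(x)))\qquad\text{for all }i,
\]
which is \eqref{decay}. Applying $\varphi_i^{-1}$ to \eqref{l2} and maximizing
over the finitely many $i$ gives \eqref{sep}.
\end{proof}

\begin{remark}
Passing to inverses is what allows the summation. In the usual form
$\gamma_{ij}\circ\varphi_j<\varphi_i$, the unknown function sits inside a
nonlinear gain, so such inequalities cannot in general be added. In contrast,
\eqref{scal} is linear in $(\psi_1,\dots,\psi_N)$, whatever the gains are.
\end{remark}

\begin{remark}
The proof of (ii) is a condensed form of the computation in \cite{JSZ20}; the
real saving is in (i). Path maxima and the removal of cycles are standard
\cite{KJ11}. The route through enlarged gains uses them as well, after first
constructing $\hat\gamma_{ij}>\gamma_{ij}$ that preserve all the inequalities
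\eqref{cyc} simultaneously. Here that construction is replaced by one addition.

The idea of gaining strictness by summation comes from \cite{SSB09} and
\cite{Ruf16}. Indeed, for unit weights, $\psi_j$ is the restriction of
R\"uffer's left eigenvector to the $j$th coordinate axis, and (i) could be
deduced from \cite[Theorem 2]{Ruf16} by monotonicity. That theorem rests on the
closure of the gain operator and on an imported equivalence between the cycle
condition, the convergence of its iterates to zero, and the absence of nonzero
points lying below their images. Locating the strictness in the term $k=j$ makes
these tools unnecessary. What we add is this direct argument, the observation
that the functions \eqref{formula} invert to a strict scaling for nonlinear
gains, and Proposition~\ref{test}.
\end{remark}

\subsection{Feasibility of the Level Inequality}
Condition \eqref{level} depends on the scaling, so one may ask whether another
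construction could meet it when \eqref{formula} cannot. The next result, which
is not needed for Theorem~\ref{main}, rules this out.

\begin{proposition}\label{test}
Under the hypotheses of Theorem~\ref{main}, the following are equivalent:
\begin{enumerate}
\item[(a)] some scaling satisfies \eqref{level};
\item[(b)] there is $k$ such that $\ea_k\le\eb_k$, and $g_{kj}(\ea_j)<\eb_k$ for
every $j\ne k$ with $\ea_j>0$;
\item[(c)] for some positive weights, the scaling given by \eqref{formula}
satisfies \eqref{level}.
\end{enumerate}
\end{proposition}

\begin{proof}
Inequality \eqref{level} says that, for some $k$,
\begin{equation}\label{onek}
\psi_j(\ea_j)\le\psi_k(\eb_k)\qquad\text{for all }j.
\end{equation}
Assume (a) and take such a $k$. The case $j=k$ gives $\ea_k\le\eb_k$. For
$j\ne k$, applying \eqref{scal} along each path from $k$ to $j$ gives
$\psi_k\circ g_{kj}<\psi_j$. If $\ea_j>0$, it follows that
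$\psi_k(g_{kj}(\ea_j))<\psi_k(\eb_k)$, which proves (b).

Assume (b), and take $c_k=1$ and all other weights equal to $\delta>0$. Then
\eqref{onek} is immediate if $j=k$ or $\ea_j=0$. For each remaining $j$, the
value $\psi_j(\ea_j)$ tends to $g_{kj}(\ea_j)<\eb_k$ as $\delta\to0$, whereas
$\psi_k(\eb_k)\ge g_{kk}(\eb_k)=\eb_k$. Thus \eqref{onek} holds for small
$\delta$, which proves (c). Finally, (c) implies (a) by Theorem~\ref{main}(i).
\end{proof}

\section{Case Study}
Consider two subsystems with $X_i=W_i=\R_{\ge0}$, $U_i=[\tfrac12,2]$,
$h_{ij}(x_i)=x_i$, and
\[
f_1=\max\{u_1x_1,\,2w_1\},\qquad
f_2=\max\Big\{u_2x_2,\,\frac{w_2^2}{2+2w_2}\Big\}.
\]
Let $X_a=[0,1]^2$ and $X_b=(b,\infty)\times(0,\infty)$, where $b\ge1$. With
$u_i=\tfrac12$, the functions $\B_i(x_i)=x_i$ satisfy Definition~\ref{local}
with $\alpha_i=\I$, $\ea_1=\ea_2=1$, $\eb_1=b$, $\eb_2=0$, and gains
\[
\gamma_{11}(s)=\gamma_{22}(s)=\frac s2,\qquad \gamma_{12}(s)=2s,\qquad
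\gamma_{21}(s)=\frac{s^2}{2+2s}.
\]
The two compositions of the coupling gains are $s^2/(1+s)$ and $2s^2/(1+2s)$, so
Assumption~\ref{sg} holds.

The path maxima of \cite{KJ11} give $\varphi_1(s)=2s$ and $\varphi_2(s)=s$.
These would suffice for \eqref{decay} with $\kappa=\I$, but they are not a
scaling, because $\gamma_{12}\circ\varphi_2=\varphi_1$. Moreover, multiplying
either coupling gain by a constant greater than one violates \eqref{cyc} for
large $s$. Formula \eqref{formula} needs no adjustment and gives
\[
\psi_1=c_1\I+c_2\gamma_{21},\qquad \psi_2=c_1\gamma_{12}+c_2\I.
\]
By Proposition~\ref{test}, the level inequality can be met exactly when $b>2$.
In that case, $c_1=1$ and $c_2=b-2$ give $\psi_1(1)\le\psi_1(b)$ and
$\psi_2(1)=b\le\psi_1(b)$. Therefore
\[
\B(x)=\max\Big\{x_1+\frac{(b-2)x_1^2}{2+2x_1},\ bx_2\Big\}
\]
is a control barrier function separating $X_a$ from $X_b$. For $b<2$ no such
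function exists, since every input sends $[1;1]\in X_a$ into $X_b$.

\section{Conclusion}
In this work, we reproved the compositionality theorem of \cite{JSZ20} for
finite discrete-time networks under its cyclic small-gain condition and level
inequality. The inverse scaling functions were written as weighted sums of path
maxima, and one case distinction on a path established the strict inequalities.
We also showed that, with suitable weights, this formula meets the level
inequality whenever any scaling does.

\end{document}
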